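# Efficient Reallocation on Large Common Domains: Domain Size versus Trade Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On the single-peaked and single-dipped domains, an allocation of indivisible objects is Pareto-efficient as soon as no two agents can gain by swapping. No preference can be added to either domain without losing this property. We ask how large any domain with the property can be, and how much is gained by allowing trades among up to $k$ agents.

Suppose there are $n$ agents and $n$ objects, and all agents draw their strict preferences from one common set. Consider the largest such set on which the absence of improving trades among at most $k$ agents guarantees Pareto-efficiency. We show that, for all $2\le k\le n$, its size lies between $k!\,k^{n-k}$ and $(\gamma k)^n$, where $\gamma$ is a (large) absolute constant. The $n$th root of its size is therefore of order $k$. The upper bound assumes no structure on the set.

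For pairwise trades, the maximum size is thus exponential in $n$. We also show that pairwise trades suffice on every peak-pit domain. By a known construction, such domains can contain $\Omega(2.23^n)$ preferences, against $2^{n-1}$ for the single-peaked domain.

## 1 Introduction

We study the housing market of Shapley and Scarf (1974). Each of $n$ agents owns one house and ranks all $n$ houses strictly. Houses may change hands, but no money does.

*Pareto-efficiency* requires that no group of agents, however large, has an improving trade. *Pair-efficiency* requires this only of groups of two. Large trades are hard to arrange, so it is useful to know when the weaker requirement implies the stronger one.

Mandal (2025) shows that it does when all preferences are single-peaked, or all are single-dipped, with respect to a fixed ordering of the houses. He also shows that both domains are maximal: the implication fails once a single agent is allowed one more preference. Each of these domains admits only $2^{n-1}$ of the $n!$ possible preferences.

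### 1.1 Our paper

How far can these results be improved? Maximality concerns only supersets of the two domains. It leaves open whether some differently shaped domain admits far more preferences, say $\sqrt{n!}$ of them. It also leaves open whether trades among three or four agents would accommodate such a domain.

We answer both questions negatively for large $n$, when all agents have the same set of admissible preferences. Call such a set *$k$-sufficient* if, whenever the preferences are drawn from it, an allocation with no improving trade among at most $k$ agents is Pareto-efficient.

Our main result (Theorem 1) is that a $k$-sufficient set contains at most $(\gamma k)^n$ preferences, for an absolute constant $\gamma$. A simple construction has at least $(k/e)^n$ preferences, so the bound is tight up to the value of $\gamma$, simultaneously for all $2\le k\le n$. Our value of $\gamma$ is very large, and the upper bound is informative only when $n/k$ is large.

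The theorem can be read as a lower bound on the size of trades. On any set $D$ with $|D|>(2\gamma)^n$, some inefficient allocation can be improved only by trades among at least $|D|^{1/n}/\gamma$ agents (Corollary 1).

For pairwise trades, only the base of the exponential $2^{n-1}$ can therefore be improved. Proposition 1 shows that it can be. Every *peak-pit* domain is $2$-sufficient, and peak-pit domains of size $\Omega(2.23^n)$ are known.

### 1.2 Related literature

The closest papers are Mandal (2025) and Beynier et al. (2021). The latter, building on Damamme et al. (2015), proves the equivalence and maximality results for the single-peaked domain in the language of swap dynamics. It also notes that some other domains have the same property. To our knowledge, no earlier paper bounds the size of all domains with this property, even for $k=2$.

Another line of work leaves preferences unrestricted and imposes axioms on the allocation rule. Ekici (2024) shows that pair-efficiency, strategy-proofness, and individual rationality single out the top trading cycles rule, which is Pareto-efficient. Demeulemeester and Klaus (2025) obtain Pareto-efficiency from pairwise efficiency, non-wastefulness, and a monotonicity axiom. We impose no axioms on rules.

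Our question has a counterpart in voting theory, where one seeks the largest *Condorcet domain*, a domain on which majority voting has no cycles. Raz (2000) proves an exponential upper bound for every set of linear orders in which no three alternatives appear in all six orders. Karpov et al. (2026) construct the large peak-pit Condorcet domains that we use.

Raz's theorem does not apply to our problem, because a $2$-sufficient domain can order three houses in all six ways (Example 1). Nor does his theorem extend to longer patterns. Cibulka and Kynčl (2012) construct superexponentially large sets of orders in which no four alternatives appear in all $24$ orders.

Our proof borrows several ideas. From Raz and from Cibulka and Kynčl we take the idea of tracking the ranks each house can occupy and cutting the ranks into intervals. Our regularity condition is a form of the *entropic independence* of Anari et al. (2022). We obtain it by an extremal choice, in the spirit of the passage to spread families in Alweiss et al. (2021). We also use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

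### 1.3 Organization of the paper

Section 2 gives the definitions. Section 3 states the results, with examples and an outline of the main proof. Section 4 lists open questions. Complete proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Model

There are $n\ge3$ agents $A=\{a_1,\dots,a_n\}$ and $n$ houses $H=\{h_1,\dots,h_n\}$. An ***allocation*** is a bijection $\mu:A\to H$. The ***endowment*** is the allocation that gives $h_i$ to $a_i$ for every $i$.

A ***preference*** is a strict linear order $P$ on $H$. We write $x\mathrel{P}y$ if $P$ ranks $x$ above $y$. The ***rank*** of $x$ in $P$ is $r_x(P)\in\{1,\dots,n\}$, with rank $1$ the best.

A ***domain*** is a non-empty set $D$ of preferences, and a ***profile*** on $D$ is an element of $D^n$. Thus the same preferences are admissible for every agent. We depart from this convention only in Example 2.

### 2.2 Restrictions on domains: Shortlists and peak-pit conditions

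Order the houses as $h_1\prec\dots\prec h_n$, and let $2\le k\le n$. Imagine an agent who writes down her ranking from the top. At each step she chooses among the $k$ earliest houses that she has not yet ranked, or among all of them if fewer than $k$ remain.

The ***$k$-shortlist domain*** consists of all preferences obtainable in this way. It has $k!\,k^{n-k}$ members. In each of them, every house is ranked above at most $k-1$ earlier houses.

A domain is ***peak-pit*** if every set of three houses contains a house that is never ranked first among the three, or one that is never ranked last among them. The single-peaked domain is peak-pit, since the $\prec$-middle house of a triple is never last. So is the single-dipped domain, where that house is never first.

### 2.3 Efficiency axioms

Fix a profile. An allocation $\nu\neq\mu$ ***Pareto-dominates*** $\mu$ if every agent $a$ with $\nu(a)\ne\mu(a)$ prefers $\nu(a)$ to $\mu(a)$. An allocation $\mu$ is ***$k$-efficient*** if it is not Pareto-dominated by any allocation that changes the houses of at most $k$ agents. The case $k=2$ is ***pair-efficiency***, and the case $k=n$ is ***Pareto-efficiency***.

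A domain $D$ is ***$k$-sufficient*** if, at every profile in $D^n$, every $k$-efficient allocation is Pareto-efficient.

Given a profile and an allocation, let $P_x$ be the preference of the agent who holds house $x$. The ***envy graph*** has vertex set $H$ and an arc $x\to y$ whenever $y\mathrel{P_x}x$. A Pareto improvement decomposes into directed cycles of this graph. Hence the allocation is $k$-efficient if and only if the graph has no directed cycle of length at most $k$.

Every map $x\mapsto P_x$ from $H$ to $D$ arises from some profile, with the endowment as the allocation. So $D$ fails to be $k$-sufficient exactly when some such map produces an envy graph that has a cycle, but none of length at most $k$.

## 3 Results

We first bound the size of $k$-sufficient domains for every $k$. We then return to pairwise trades.

### 3.1 Largest domain results

**Theorem 1.** *There is an absolute constant $\gamma$ such that the following hold for all $2\le k\le n$.*

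*(i) Every $k$-sufficient domain contains at most $(\gamma k)^n$ preferences.*

*(ii) The $k$-shortlist domain is $k$-sufficient and contains $k!\,k^{n-k}\ge(k/e)^n$ preferences.*

The proof is in Appendix A. It gives $\gamma=e^{916}$, which we have not tried to optimize.

Part (ii) is short. For part (i), it is not enough to find a long improving cycle with no shortcuts among its own members. The other houses must also be allocated, and their holders may create small trades. The next example shows that this can be unavoidable.

**Example 1.** Let $n=4$, and let $D$ consist of the six preferences that rank $h_4$ second.

| $P^1$ | $P^2$ | $P^3$ | $P^4$ | $P^5$ | $P^6$ |
|---|---|---|---|---|---|
| $h_1$ | $h_1$ | $h_2$ | $h_2$ | $h_3$ | $h_3$ |
| $h_4$ | $h_4$ | $h_4$ | $h_4$ | $h_4$ | $h_4$ |
| $h_2$ | $h_3$ | $h_1$ | $h_3$ | $h_1$ | $h_2$ |
| $h_3$ | $h_2$ | $h_3$ | $h_1$ | $h_2$ | $h_1$ |

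On $\{h_1,h_2,h_3\}$ the domain is unrestricted, so the holders of these houses can have an improving three-way trade and no improving swap. Nevertheless, $D$ is $2$-sufficient.

Take a pair-efficient allocation. The holder of $h_4$ prefers exactly one house to her own, say $h_1$. The holder of $h_1$ must rank it first, since otherwise the two would swap. So neither agent lies on a cycle of the envy graph. The other two agents do not form a cycle, by pair-efficiency. Hence the allocation is Pareto-efficient. $\Diamond$

In particular, $k$-sufficiency need not survive the deletion of houses. The proof of part (i) deals with this in three stages.

First, we give a criterion for failure of $k$-sufficiency. Given a set $C$ of houses, any house that can be ranked above all of $C$ can be allocated harmlessly. Suppose most ordered pairs in $C$ can be made the top two of $C$, with at most $w$ of the remaining houses between them. We show that trades of size proportional to $|C|/w$ are then needed.

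Second, we consider a random preference from $D$ whose ranks are only weakly dependent. If the rank of a typical house is spread over many more than $k$ values, then a random sample of houses yields a set $C$ meeting the criterion. This bounds the entropy of the ranks.

Third, we maximize the entropy of a random preference minus a multiple of the total entropy of its ranks. Every maximizer has weakly dependent ranks. Letting the multiple tend to zero turns the bound from the second stage into a bound on $\ln|D|$.

Theorem 1 gives the following lower bound on the size of trades.

**Corollary 1.** *Let $D$ be a domain with $|D|>(2\gamma)^n$. There is a profile in $D^n$ at which the endowment is not Pareto-efficient, and every allocation that Pareto-dominates it changes the houses of at least $|D|^{1/n}/\gamma$ agents.*

To see this, apply Theorem 1(i) with $k=\lceil |D|^{1/n}/\gamma\rceil-1$, which lies between $2$ and $n$, and use the last paragraph of Section 2.3.

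For instance, fix $\beta>0$ and suppose that $D$ contains at least a fraction $\beta^n$ of all preferences. Then $|D|^{1/n}\ge\beta n/e$. For large $n$, trades involving a constant fraction of all agents are therefore needed.

The assumption of a common domain cannot be dropped.

**Example 2.** Let agent $a_i$ rank $h_i$ first, then $h_{i+1},\dots,h_n$ in any order, and then $h_{i-1},\dots,h_1$ in this order. She has $(n-i)!$ admissible preferences. The geometric mean of these numbers grows faster than any exponential in $n$.

Let $\mu$ differ from the endowment, and let $i$ be the least index with $\mu(a_i)\neq h_i$. Then $a_i$ holds some $h_l$ with $l>i$, and some $a_j$ with $j>i$ holds $h_i$. Both gain by swapping. So the only pair-efficient allocation is the endowment, which gives everyone her best house. $\Diamond$

### 3.2 Equivalence results for pair-efficiency

The $2$-shortlist domain has $2^{n-1}$ members, as the single-peaked and single-dipped domains do. The next result extends both parts of Theorem 1 of Mandal (2025) and shows that this size is not the largest possible.

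**Proposition 1.**

*(i) Every peak-pit domain is $2$-sufficient.*

*(ii) The largest $2$-sufficient domain has at least $0.2029\cdot 2.2348^{\,n}$ and at most $\gamma^n2^n$ members.*

The proof is in Appendix B. The domains behind the lower bound, and the count of their members, are due to Karpov et al. (2026).

## 4 Concluding remarks

For common domains, trades among $k$ agents can accommodate on the order of $k$ alternatives per rank, in geometric mean, and no more. The shortlist domains attain this order for every $k$. For $k=2$, the single-peaked and single-dipped domains are maximal under inclusion, but exponentially smaller than the largest domain.

We have not determined the constant. Two questions seem natural. Can $2$-sufficient domains be exponentially larger than all peak-pit domains? For large fixed $k$, can $k$-sufficient domains be exponentially larger than the $k$-shortlist domain?

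## Appendix A Proof of Theorem 1

**Proof of part (i).** Fix a domain $D$ and an integer $k\ge2$.

### A.1 A criterion for long trades

For a non-empty set $C\subseteq H$, call a house ***$C$-free*** if some preference in $D$ ranks it above every house in $C$. No member of $C$ is $C$-free. A $C$-free house is also $C'$-free for every non-empty $C'\subseteq C$.

**Claim A.1.** *Let $C=\{c_1,\dots,c_\ell\}$ consist of $\ell>k$ distinct houses, with indices taken modulo $\ell$. For each $i$, let $P^i\in D$ rank $c_{i+1}$ first and $c_i$ second within $C$, and let $B_i$ be the set of houses strictly between these two in $P^i$. If every house belonging to two of the sets $B_i$ is $C$-free, then $D$ is not $k$-sufficient.*

*Proof of Claim A.1.* Let $F$ be the set of $C$-free houses, let $V_i=\{c_i\}\cup(B_i\setminus F)$, and let $O$ be the set of all other houses. By assumption, $F,V_1,\dots,V_\ell,O$ partition $H$. We choose a preference $P_x$ for every house $x$. Note that the envy graph has no cycle on a set of houses that all receive the same preference.

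Number the preferences in $D$. For $y\in F$, let $P_y$ be the lowest-numbered preference that ranks $y$ above all of $C$. If $y\to z$, then $P_y$ also ranks $z$ above all of $C$. Hence $z\in F$, and the number of $P_z$ is at most that of $P_y$. A cycle meeting $F$ would thus stay in $F$ and use a single preference. So no cycle meets $F$.

For $x\in V_i$, let $P_x=P^i$. An arc from $x$ ends at a house that $P^i$ ranks above $c_i$. Such a house lies in $V_i\cup\{c_{i+1}\}\cup F$.

Give all houses in $O$ the same preference. No arc enters $O$ from outside, so no cycle meets $O$.

Every cycle therefore lies in $V_1\cup\dots\cup V_\ell$. It cannot stay within one $V_i$, and it can leave $V_i$ only for $V_{i+1}$. So its length is at least $\ell$. Finally, $c_1\to\dots\to c_\ell\to c_1$ is a cycle. $\square$

Let $w\ge1$. An ordered pair $(c,c')$ of distinct houses in $C$ is ***$w$-short in $C$*** if some preference in $D$ ranks $c$ first and $c'$ second within $C$, and places between them at most $w$ houses that are not $C$-free.

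**Claim A.2.** *Suppose that $|C|\le M$, that $M\ge48wk$, and that at least $\frac34M^2$ ordered pairs are $w$-short in $C$. Then $D$ is not $k$-sufficient.*

*Proof of Claim A.2.* For each $w$-short pair $(c,c')$, fix a witnessing preference $P^{cc'}$. Let $B_{cc'}$ be the set of houses between $c$ and $c'$ in it that are not $C$-free, so $|B_{cc'}|\le w$. For a house $y$, put
$$T(y)=\{c\in C:\ y\in B_{cc'}\text{ for some $w$-short pair }(c,c')\}.$$
If $c\in T(y)$, then some preference ranks $y$ above all of $C\setminus\{c\}$.

Form $C'\subseteq C$ by keeping each house independently with probability $p=1/(8w)$. Call a $w$-short pair $(c,c')$ of houses in $C'$ *clean* if every $y\in B_{cc'}$ satisfies
$$T(y)\subseteq\{c,c'\}\quad\text{or}\quad T(y)\not\subseteq C'.$$
Given $c,c'\in C'$, each $y$ violates this with probability at most $p$. So the pair fails to be clean with conditional probability at most $1/8$.

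Let $G$ be the undirected graph on $C'$ that joins $c$ and $c'$ when both $(c,c')$ and $(c',c)$ are clean. At least $\frac34M^2-\frac12M^2=\frac14M^2$ unordered pairs are $w$-short in both directions. Each of them becomes an edge with probability at least $\frac34p^2$. Since $pM\ge6k$, the expected number of edges is at least
$$\tfrac3{16}(pM)^2>kpM\ge k\,\mathbb E|C'|.$$

Fix an outcome with more than $k|C'|$ edges. Repeatedly deleting vertices of degree at most $k$ leaves a non-empty subgraph of minimum degree greater than $k$. An endpoint of a longest path in this subgraph has all its neighbors on the path. So $G$ contains a cycle $c_1,\dots,c_\ell$ with $\ell\ge k+2$.

We apply Claim A.1 to $C''=\{c_1,\dots,c_\ell\}$ with $P^i=P^{c_{i+1}c_i}$. Suppose that $y\in B_i\cap B_j$ with $i\neq j$. If $y$ is $C$-free, then it is $C''$-free.

Otherwise $y\in B_{c_{i+1}c_i}\cap B_{c_{j+1}c_j}$, so $T(y)$ contains the two houses $c_{i+1}$ and $c_{j+1}$. If $T(y)\subseteq C'$, cleanness would give
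$$T(y)\subseteq\{c_i,c_{i+1}\}\cap\{c_j,c_{j+1}\},$$
and this set has at most one element. Hence some $c\in T(y)$ lies outside $C'$. Then some preference ranks $y$ above all of $C\setminus\{c\}\supseteq C''$, so $y$ is again $C''$-free. Claim A.1 applies. $\square$

### A.2 Random preferences with weakly dependent ranks

We write $\mathrm{Ent}$ for entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm I$ for mutual information, all with natural logarithms. We use subadditivity of entropy, the chain rule, and data processing (see Cover and Thomas, 2006). We also use the standard fact that, for every fixed distribution $\beta$,
$$\mathrm I(U;V)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U\mid V)\,\|\,\mathrm{law}(U)\big)\le \mathbb E\,\mathrm{KL}\big(\mathrm{law}(U\mid V)\,\|\,\beta\big).\tag{A.1}$$

For distributions $\alpha,\beta$ on a finite set and an event $E$,
$$\alpha(E)\le\beta(E)/2\quad\Longrightarrow\quad \mathrm{KL}(\alpha\|\beta)\ge\beta(E)/7.\tag{A.2}$$
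Indeed, when it is finite, $\mathrm{KL}(\alpha\|\beta)=\sum_t\beta(t)\,\psi(\alpha(t)/\beta(t))$ with $\psi(u)=u\ln u-u+1$. The function $\psi$ is non-negative and convex, and it decreases on $[0,1]$. Jensen's inequality on $E$ gives the lower bound $\beta(E)\psi(1/2)$, and $\psi(1/2)>1/7$.

For a probability distribution $\sigma$ on $D$, let $\sigma_x$ be the distribution of the rank $r_x$. Let $\sigma^E$ denote $\sigma$ conditioned on an event $E$. For $\Lambda\ge1$, call $\sigma$ ***$\Lambda$-regular*** if
$$\sum_{x\in H}\mathrm{KL}(\sigma^E_x\|\sigma_x)\le\Lambda\ln\frac1{\sigma(E)}\qquad\text{whenever }\sigma(E)>0.$$
Define
$$\Phi_\Lambda(\sigma)=\mathrm{Ent}(\sigma)-\frac1\Lambda\sum_{x\in H}\mathrm{Ent}(\sigma_x).$$
This function is continuous, so it attains a maximum over the distributions on $D$.

**Claim A.3.** *Every maximizer of $\Phi_\Lambda$ is $\Lambda$-regular.*

*Proof of Claim A.3.* A maximizer $\sigma$ lies in the relative interior of the simplex over its support, where $\Phi_\Lambda$ is differentiable. The first-order condition gives a constant $\kappa$ such that
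$$-\ln\sigma(P)+\frac1\Lambda\sum_x\ln\sigma_x(r_x(P))=\kappa$$
for every $P$ in the support. Let $\tau$ be a distribution on this support. Averaging the identity under $\tau$ yields
$$\Phi_\Lambda(\tau)=\kappa-\mathrm{KL}(\tau\|\sigma)+\frac1\Lambda\sum_x\mathrm{KL}(\tau_x\|\sigma_x).$$
In particular, $\Phi_\Lambda(\sigma)=\kappa$. Since $\Phi_\Lambda(\tau)\le\kappa$, we obtain $\sum_x\mathrm{KL}(\tau_x\|\sigma_x)\le\Lambda\,\mathrm{KL}(\tau\|\sigma)$. Now take $\tau=\sigma^E$, for which $\mathrm{KL}(\tau\|\sigma)=\ln(1/\sigma(E))$. $\square$

Given an interval $J$ of ranks, call a house ***high*** in a preference if its rank is less than $\min J$, and ***low*** if its rank is greater than $\max J$. The next claim is the main step of the proof.

**Claim A.4.** *Let $D$ be $k$-sufficient, let $\sigma$ be a $\Lambda$-regular distribution on $D$, and let $\delta,\varepsilon\in(0,1]$. Fix an interval $J$ of ranks. Let $S$ be the set of pairs $(x,t)\in H\times J$ such that*
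$$\sigma_x(t)\ge\varepsilon,\qquad\sigma(x\text{ is high})\ge\delta,\qquad\sigma(x\text{ is low})\ge\delta.$$
*Then*
$$W:=\sum_{(x,t)\in S}\sigma_x(t)\le2^{29}\Lambda^2\delta^{-8}\big(k+\ln(1/\varepsilon)\big).$$

*Proof of Claim A.4.* Put
$$K=k+\ln(1/\varepsilon),\qquad m=\lceil2^{15}\Lambda\delta^{-5}K\rceil,\qquad\eta=\delta^2/80,\qquad w=320\Lambda\delta^{-4}.$$
Suppose that $W>2^{29}\Lambda^2\delta^{-8}K$. Since $m\le2^{16}\Lambda\delta^{-5}K$, we have
$$\frac{56\Lambda m}{\delta W}\le\eta.\tag{A.3}$$
We will construct a set $C$ satisfying the hypotheses of Claim A.2, which is a contradiction.

**Step 1: Two random experiments.** A *draw* is a random element of $S$, equal to $(x,t)$ with probability $\sigma_x(t)/W$. Any given house appears in a draw with probability at most $1/W$. All draws below are independent.

A *record* $\rho$ of length $j$ consists of draws $(c_1,t_1),\dots,(c_j,t_j)$ and indicators $Y_1,\dots,Y_j$, where $Y_i=1$ if and only if $c_i$ is low in a random preference $P$. Let $E_\rho$ be the set of preferences in $D$ consistent with these indicators. A *trial* consists of a record and two further draws $(c,t)$ and $(c',t')$.

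We use two laws for a trial.

- Under $\mathbb P$, the preference $P$ has distribution $\sigma$ and is independent of the draws.
- Under $\mathbb Q$, the draws are made first, and $P$ is then sampled from $\sigma$ conditioned on $r_{c'}=t'$.

By Bayes' rule, every trial of positive $\mathbb P$-probability satisfies
$$\frac{\mathbb Q(\text{trial})}{\mathbb P(\text{trial})}=\frac{\sigma^{E_\rho}_{c'}(t')}{\sigma_{c'}(t')}.\tag{A.4}$$
For a trial of positive $\mathbb Q$-probability, let $\tau$ be $\sigma$ conditioned on $E_\rho\cap\{r_{c'}=t'\}$. Note that $\tau$ does not depend on $(c,t)$.

Let $j\le2m$. Given the draws, the indicators have entropy at most $j\ln2\le2m$ under either law. Also, $\ln(1/\sigma_{c'}(t'))\le\ln(1/\varepsilon)\le m$. Averaging the regularity inequality therefore gives
$$\mathbb E_{\mathbb P}\sum_x\mathrm{KL}(\sigma_x^{E_\rho}\|\sigma_x)\le2\Lambda m,\qquad\mathbb E_{\mathbb Q}\sum_x\mathrm{KL}(\tau_x\|\sigma_x)\le3\Lambda m.\tag{A.5}$$

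**Step 2: Choosing the length of the record.** Given a trial, let $Z_y$ be the indicator of $r_y<t'$, and let $Y$ be the indicator that $c$ is low. Put
$$\Delta=\sum_{y\in H}\mathrm I_\tau(Z_y;Y),$$
where the mutual information is computed under $\tau$.

Fix $(c',t')$ and $2m$ other draws, and sample $P$ from $\sigma$ conditioned on $r_{c'}=t'$. By the chain rule and data processing,
$$\sum_{j=0}^{2m-1}\mathrm I(Z_y;Y_{j+1}\mid Y_1,\dots,Y_j)=\mathrm I(Z_y;Y_1,\dots,Y_{2m})\le\mathrm I(r_y;Y_1,\dots,Y_{2m}).$$
Sum over $y$ and average over the draws. The $j$th term on the left becomes $\mathbb E_{\mathbb Q}\Delta$ for records of length $j$, with draw $j+1$ in the role of $(c,t)$. The right side becomes at most $3\Lambda m$, by (A.1) with $\beta=\sigma_y$ and by (A.5) for records of length $2m$.

All terms are non-negative, so some length $j\in\{m,\dots,2m-1\}$ satisfies
$$\mathbb E_{\mathbb Q}\Delta\le3\Lambda.\tag{A.6}$$
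We fix this length from now on.

**Step 3: Most trials are good.** Call a trial *good* if

(a) $\sigma^{E_\rho}_{c'}(t')>\sigma_{c'}(t')/2$, so that $\tau$ is defined;

(b) $\tau(c\text{ is high})>\delta/2$ and $\tau(c\text{ is low})>\delta/2$; and

(c) $\Delta\le\Lambda/\eta$.

Under $\mathbb P$, the draw $(c',t')$ is independent of $\rho$. For each house $x$, apply (A.2) to the set of ranks $s$ with $\sigma_x^{E_\rho}(s)\le\sigma_x(s)/2$. Together with (A.5), this shows that (a) fails with $\mathbb P$-probability at most $14\Lambda m/W$.

Under $\mathbb Q$, the draw $(c,t)$ is independent of $\tau$. If (b) fails for $c=x$, then (A.2) gives $\mathrm{KL}(\tau_x\|\sigma_x)\ge\delta/7$. By (A.5), the expected number of such houses $x$ is at most $21\Lambda m/\delta$. So (b) fails with $\mathbb Q$-probability at most $21\Lambda m/(\delta W)$.

By (A.6) and Markov's inequality, (c) fails with $\mathbb Q$-probability at most $3\eta$.

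On trials satisfying (a), equation (A.4) gives $\mathbb P\le2\mathbb Q$. Using (A.3), we conclude that
$$\mathbb P(\text{the trial is not good})\le\frac{14\Lambda m}{W}+\frac{42\Lambda m}{\delta W}+6\eta\le7\eta.\tag{A.7}$$

**Step 4: Choosing $C$.** Make $N=j+2$ draws $(c_1,t_1),\dots,(c_N,t_N)$, and independently sample $P$ from $\sigma$. Each ordered pair $(u,v)$ of distinct indices defines a trial: take $(c,t)=(c_u,t_u)$ and $(c',t')=(c_v,t_v)$, and form the record from the other $j$ draws. This trial has law $\mathbb P$. Call $(u,v)$ good if its trial is good, and let $X$ be the number of ordered pairs that are not good.

Let $L$ be the set of indices $i$ such that $c_i$ is low in $P$, and let $M=|L|$. Then $\mathbb EM\ge\delta N$. By Jensen's inequality and (A.7),
$$\mathbb E[M^2-8X]\ge(\delta^2-56\eta)N^2\ge\delta^2N^2/4.$$
Fix an outcome with $M^2-8X\ge\delta^2N^2/4$. In this outcome, $X\le M^2/8$ and
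$$M\ge\delta m/2\ge2^{14}\Lambda\delta^{-4}k\ge48wk.$$
In particular, $M\ge8$. So the number of good ordered pairs within $L$ is at least $M(M-1)-M^2/8\ge\frac34M^2$. Put $C=\{c_i:i\in L\}$, so that $|C|\le M$.

**Step 5: Good pairs are short.** Let $(u,v)$ be a good pair within $L$, and let $\tau$ be the distribution of its trial. In every preference in the support of $\tau$, the house $c_v$ has rank $t_v\in J$, and $c_i$ is low for all $i\in L\setminus\{u,v\}$. By (b), $c_u$ is high in some of these preferences.

Hence $c_u$ and $c_v$ differ from each other and from every $c_i$ with $i\in L\setminus\{u,v\}$. It follows that distinct good pairs within $L$ give distinct ordered pairs of houses.

Let $y$ be a house that is not $C$-free. If a preference in the support of $\tau$ has $Y=1$, then every house in $C$ has rank at least $t_v$ in it. That preference must have $Z_y=0$, since otherwise $y$ would be $C$-free. By the identity in (A.1) and by (b),
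$$\mathrm I_\tau(Z_y;Y)\ge\tau(Y=1)\ln\frac1{1-\tau(Z_y=1)}\ge\frac\delta2\,\tau(Z_y=1).$$

Sum this over all houses $y$ that are not $C$-free. By (c), the expected number of such houses ranked above $c_v$ under $\tau$ is at most $2\Lambda/(\eta\delta)$. Conditional on $c_u$ being high, it is at most $4\Lambda/(\eta\delta^2)=w$, by (b).

So some preference in the support of $\tau$ makes $c_u$ high and ranks at most $w$ such houses above $c_v$. This preference ranks $c_u$ first and $c_v$ second within $C$. Thus $(c_u,c_v)$ is $w$-short in $C$.

At least $\frac34M^2$ ordered pairs are therefore $w$-short in $C$. By Claim A.2, $D$ is not $k$-sufficient, a contradiction. $\square$

**Claim A.5.** *If $D$ is $k$-sufficient and $\sigma$ is a $\Lambda$-regular distribution on $D$, then*
$$\frac1n\sum_x\mathrm{Ent}(\sigma_x)\le\ln k+40\ln\Lambda+860.$$

*Proof of Claim A.5.* Call $\sigma_x(t)$ the *mass* of the pair $(x,t)$. For an integer $i\ge0$, say that the pair has *level* $i$ if $e^{-i-1}<k\sigma_x(t)\le e^{-i}$. Let $n\lambda_i$ be the total mass of the pairs of level $i$. Then $\sum_i\lambda_i\le1$. A pair of positive mass that has no level satisfies $\ln(1/\sigma_x(t))<\ln k$. Hence
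$$\frac1n\sum_x\mathrm{Ent}(\sigma_x)\le\ln k+\sum_{i\ge0}(i+1)\lambda_i.\tag{A.8}$$

Fix $i$, and put $\delta=e^{-i/20}$, $\varepsilon=e^{-i-1}/k$, and $b=\lceil ke^{i/2}\rceil$. Cut the ranks into consecutive intervals of length $b$, the last possibly shorter. Call a level-$i$ pair $(x,t)$ *central* if, relative to the interval containing $t$, the house $x$ is high with probability at least $\delta$ and low with probability at least $\delta$.

The last interval has no central pairs, and there are at most $n/b$ other intervals. Also, $k+\ln(1/\varepsilon)\le k(i+3)$. By Claim A.4, the central pairs have total mass at most
$$\frac nb\cdot2^{29}\Lambda^2e^{2i/5}k(i+3)\le n\,2^{29}\Lambda^2(i+3)e^{-i/10}.$$

Now fix a house $x$. The intervals relative to which $x$ is high with probability less than $\delta$ form an initial segment of the intervals. Apart from the last of them, they have total $\sigma_x$-probability less than $\delta$. In the last of them, the level-$i$ pairs of $x$ have mass at most $be^{-i}/k\le2e^{-i/2}$. The symmetric argument applies to "low". So the non-central level-$i$ pairs of $x$ have mass at most $2\delta+4e^{-i/2}\le6e^{-i/20}$.

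Since $(i+3)e^{-i/20}\le9$, these two bounds give
$$\lambda_i\le2^{33}\Lambda^2e^{-i/20}.$$
Let $i_0=\lceil20\ln(2^{33}\Lambda^2)\rceil\le40\ln\Lambda+459$. Then $\lambda_{i_0+s}\le e^{-s/20}$ for all $s\ge1$, and therefore
$$\sum_{i\ge0}(i+1)\lambda_i\le i_0+1+\sum_{s\ge1}se^{-s/20}\le i_0+401.$$
Substituting into (A.8) proves the claim. $\square$

### A.3 Counting the preferences

Let $D$ be $k$-sufficient, and let $\varphi_i$ be the maximum of $\Phi_{2^i}$ over the distributions on $D$. The ranks determine the preference, so subadditivity of entropy gives $\varphi_0\le0$.

For $i\ge1$, let $\sigma$ maximize $\Phi_{2^i}$. By Claims A.3 and A.5,
$$\varphi_i=\Phi_{2^{i-1}}(\sigma)+2^{-i}\sum_x\mathrm{Ent}(\sigma_x)\le\varphi_{i-1}+2^{-i}n\,(\ln k+40\,i\ln2+860).$$
Since $\sum_{i\ge1}2^{-i}=1$ and $\sum_{i\ge1}i2^{-i}=2$, it follows that $\varphi_i\le n(\ln k+916)$ for every $i$.

The uniform distribution on $D$ shows that $\varphi_i\ge\ln|D|-2^{-i}n\ln n$. Letting $i\to\infty$ gives $|D|\le(e^{916}k)^n$. This proves part (i).

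### A.4 The shortlist domain

**Proof of part (ii).** Suppose that an envy graph has a cycle, and let $c_1\to\dots\to c_\ell\to c_1$ be a shortest one. Any further arc between its vertices would create a shorter cycle. Hence, with indices modulo $\ell$,
$$P_{c_i}\text{ ranks }c_{i+1}\text{ first and }c_i\text{ second within }\{c_1,\dots,c_\ell\}.\tag{A.9}$$

In particular, one of these preferences ranks the $\prec$-latest house of the cycle above $\ell-1$ earlier houses. On the $k$-shortlist domain this forces $\ell\le k$, so the domain is $k$-sufficient. Finally, $k!\,k^{n-k}\ge k^ne^{-k}\ge(k/e)^n$. $\blacksquare$

## Appendix B Proof of Proposition 1

**Proof of part (i).** Suppose that $D$ is not $2$-sufficient. Then some envy graph has a shortest cycle $c_1\to\dots\to c_\ell\to c_1$ with $\ell\ge3$, and this cycle satisfies (A.9). Let $c_i$ be the house of the cycle that $P_{c_1}$ ranks last, and consider the three houses $c_{i-1},c_i,c_{i+1}$.

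By (A.9), each of them is ranked first among the three by some preference in $D$. Each is also ranked last among the three by some preference: $c_{i+1}$ by $P_{c_{i-1}}$, $c_{i-1}$ by $P_{c_i}$, and $c_i$ by $P_{c_1}$. So $D$ is not peak-pit.

**Proof of part (ii).** The upper bound is Theorem 1(i) with $k=2$.

For the lower bound we use Theorem 1.1(iii) of Karpov et al. (2026). It states that, for every $n\ge1$, there is a *coherent* domain on $n$ alternatives of size at least $0.2029\,\theta^n$, where $\theta=2.23488\ldots$. A domain is coherent if, for some ordering of the alternatives, every triple has its earliest member never ranked last or its latest member never ranked first. Such a domain is peak-pit, and hence $2$-sufficient by part (i). $\blacksquare$
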